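# From Conjunctive Queries to Instance Queries Without High Girth

Claude

*Autonomous unpublished manuscript*

## Abstract

Feier, Lutz and Wolter characterized the ontology-mediated queries based on $\mathcal{ALCI}$ or $\mathcal{ALCHI}$ and unions of conjunctive queries (UCQs) that can be rewritten into instance queries. Their proof uses CSP templates, the sparse incomparability lemma and forest models. We replace all three with one explicit product and a pigeonhole count. With the universal role, the new proof covers all UCQs. Without it, it covers all connected UCQs, and disconnected ones that satisfy a non-degeneracy condition. Some such condition is needed: the published statement, which assumes only non-emptiness, is false for disconnected queries without the universal role. We give counterexamples, and a corrected characterization that needs no side condition.

## 1 Introduction

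In ontology-mediated querying, a database query is evaluated over all models of the data and of an ontology, typically a description logic (DL) TBox. The combination of query and TBox is called an ontology-mediated query (OMQ). The query may be a conjunctive query (CQ), a union of CQs (UCQ), or an instance query (IQ), which asks for the instances of a DL concept. IQs are what DL reasoners natively answer, so one would like to know when a UCQ can be traded for an IQ.

Zolin [2007] noticed that this is possible even for some cyclic CQs. Kikot and Zolin [2013] gave $\mathcal{ALCI}$-rewritings for all connected CQs whose cycles all contain the answer variable. The central theorem of Feier, Lutz and Wolter [2018, Theorem 3] is a converse in the presence of a TBox and an ABox signature. It states that a non-empty OMQ is IQ-rewritable exactly when it is equivalent to a canonical approximation by queries of this shape, and that the TBox never has to be changed.

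Their proof of necessity translates the rewriting into templates of a constraint satisfaction problem (CSP). It then obtains an ABox without short cycles from a pointed version of the sparse incomparability lemma, and analyzes query matches in forest models of that ABox. The sparse incomparability lemma is imported from Feder and Vardi [1998], who prove it probabilistically. There are deterministic routes to high girth [Nešetřil and Rödl, 1979; Kun, 2013; Alon *et al.*, 2016], but they would replace only this one step.

The aim of this paper is to show that high girth is not needed. We lift a model to a product with one coordinate for each edge. The lift may have many short cycles, but none that avoids the answer projects injectively to the original model. A pigeonhole count shows that answers to IQs survive lifting. It then suffices to lift, once, a counterexample whose smallest query match is as large as possible. TBoxes, role inclusions and the universal role are handled together, and every lemma used is proved here.

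The lift has two precursors. To prove modal undefinability, Kikot and Zolin [2013] take infinitely many copies of a minimal query, redirect one edge between the copies, and pass to the ultrafilter extension; see also the account in [Kikot, 2014]. Feier *et al.* [2018] adapt this to TBoxes of functionality assertions. Otto [2002] obtains locally acyclic bisimilar covers as products with a group of large girth that has one generator per edge. We redirect every edge of a model in its own coordinate, and count instead of using ultrafilters or girth. The construction of rewritings is due to Kikot and Zolin, and our two technical preliminaries are forms of filtration [Blackburn *et al.*, 2001].

In one case we cannot prove the theorem as published, because it is false. For disconnected queries without the universal role, a non-empty IQ-rewritable OMQ need not be equivalent to its approximation, and it may require a new TBox. In that case we replace non-emptiness with a condition called non-degeneracy. For connected UCQs, and for arbitrary UCQs with the universal role, we prove the published equivalences with no hypothesis at all. A second theorem characterizes IQ-rewritability without the universal role for all UCQs, degenerate or not.

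Section 3 contains the construction and the main argument. The appendix supplies the remaining proofs.

## 2 Preliminaries

Our setting is that of [Feier *et al.*, 2018]; see [Baader *et al.*, 2017] for background. A *role* is a role name $r$ or its inverse $r^-$. The *$\mathcal{ALCI}$-concepts* are given by
$$C,D ::= \top \mid A \mid \neg C \mid C\sqcap D \mid \exists r.C,$$
with $A$ a concept name and $r$ a role. We treat $\bot,\sqcup,\to,\forall$ as abbreviations. An *$\mathcal{ALCI}$-TBox* consists of finitely many inclusions $C\sqsubseteq D$. An *$\mathcal{ALCHI}$-TBox* may also contain inclusions $s\sqsubseteq r$ between roles. A superscript $u$ allows concepts $\exists u.C$, where the *universal role* $u$ relates all pairs of elements. The word "role" on its own never includes $u$.

Interpretations $\mathcal I=(\Delta^{\mathcal I},\cdot^{\mathcal I})$ and models are as usual, and $\mathcal T\models s\sqsubseteq r$ means that $s^{\mathcal I}\subseteq r^{\mathcal I}$ in all models of $\mathcal T$. This relation is reflexive, transitive, and preserved by inverting both roles.

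An *ABox* $\mathcal A$ is a finite set of assertions $A(b)$ and $r(b,c)$, and $\mathsf{ind}(\mathcal A)$ is its set of individuals. It is a *$\Sigma$-ABox* if its concept and role names belong to $\Sigma$. Individuals denote themselves. Their names are immaterial, so we freely use domain elements as individuals. Throughout, $r(b,c)$ and $r^-(c,b)$ are two notations for the same fact.

A *CQ* $p(x)$ is a conjunction of atoms $A(y)$ and $r(y,z)$ in which all variables except $x$ are existentially quantified. A *UCQ* $q(x)$ is a finite disjunction of CQs. A *match* of $q$ at $a$ in $\mathcal I$ is a homomorphism $h$ from one of its CQs to $\mathcal I$ with $h(x)=a$. If there is one, we write $\mathcal I\models q(a)$. An *IQ* is an expression $C(x)$, and $\mathcal I\models C(a)$ means $a\in C^{\mathcal I}$.

An *OMQ* $Q=(\mathcal T,\Sigma,q(x))$ consists of a TBox, a finite signature, and a UCQ or IQ. All our OMQs are unary. We do not insist that the symbols of $\Sigma$ occur in $\mathcal T$ or $q$; for an IQ, this can be arranged by adding tautologies. The classes of OMQs over a DL $\mathcal L$ are denoted $(\mathcal L,\mathrm{UCQ})$ and $(\mathcal L,\mathrm{IQ})$.

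Let $\mathcal A$ be a $\Sigma$-ABox and $a\in\mathsf{ind}(\mathcal A)$. A *countermodel* is a model $\mathcal I$ of $\mathcal T$ and $\mathcal A$ with $\mathcal I\not\models q(a)$. If one exists, $a$ is a *non-answer* to $Q$ on $\mathcal A$. Otherwise $a$ is an *answer*, written $\mathcal A\models Q(a)$. Containment $Q\subseteq Q'$ and equivalence $Q\equiv Q'$ compare answers on all $\Sigma$-ABoxes.

**Definition 1.** An OMQ $Q'$ is a *rewriting* of $Q=(\mathcal T,\Sigma,q(x))$ if both have the same answers on every $\Sigma$-ABox that is consistent with $\mathcal T$, that is, shares a model with it. An OMQ from $(\mathcal L,\mathrm{UCQ})$ is *IQ-rewritable* if it has a rewriting in $(\mathcal L,\mathrm{IQ})$.

**Example 2** [Zolin, 2007; Feier *et al.*, 2018]**.** Let $\mathcal T=\emptyset$ and $\Sigma=\{r,s\}$. The CQ $r(x,x)$ can be rewritten into $(P\to\exists r.P)(x)$, because a model may interpret $P$ as a singleton. The CQ $\exists y\,(s(x,y)\wedge r(y,y))$ cannot be rewritten into any IQ, as Theorem 4 below confirms.

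## 3 Characterizations

We first prove the characterization of Feier *et al.*, with the hypothesis adjusted for disconnected queries. We then show why an adjustment is needed and treat the remaining OMQs.

### 3.1 The Main Case

A *cycle* in a CQ is a sequence of $n\ge1$ pairwise distinct atoms $r_0(y_0,y_1),\dots,r_{n-1}(y_{n-1},y_n)$, where the $r_i$ are roles, $y_0,\dots,y_{n-1}$ are distinct, and $y_n=y_0$. Loops and pairs of parallel atoms thus count as cycles. A CQ $p(x)$ is *$x$-acyclic* if all its cycles contain $x$. We write $p^{\mathsf{con}}$ for the connected component of $x$ in $p$, ignoring the direction of atoms, and call $p$ *connected* if $p=p^{\mathsf{con}}$. These notions apply to UCQs disjunct by disjunct.

Let $Q=(\mathcal T,\Sigma,q(x))$ with $q$ a UCQ. We assume that $\mathcal T$ has a model, since otherwise all our claims are trivial. The UCQ $q_{\mathsf{acyc}}$ collects the $x$-acyclic CQs that arise from a CQ in $q$ in two steps:

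- identify some variables, keeping the name $x$ for the class of $x$;
- replace some atoms $r(y,z)$ with atoms $s(y,z)$ such that $\mathcal T\models s\sqsubseteq r$.

Either step may change nothing. Put $q^{\mathsf{con}}_{\mathsf{acyc}}=(q_{\mathsf{acyc}})^{\mathsf{con}}$. The OMQs $Q_{\mathsf{acyc}}$, $Q^{\mathsf{con}}$ and $Q^{\mathsf{con}}_{\mathsf{acyc}}$ result from $Q$ by replacing $q$ with the corresponding UCQ.

**Definition 3.** $Q$ is *non-degenerate* if for each disconnected CQ $p$ in $q$ there is a $\Sigma$-ABox on which $(\mathcal T,\Sigma,p(x))$ has an answer and $Q$ has a non-answer.

If $q$ is connected, then $Q$ is vacuously non-degenerate.

**Theorem 4.** *Let $\mathcal L\in\{\mathcal{ALCI},\mathcal{ALCHI}\}$. For a non-degenerate OMQ $Q=(\mathcal T,\Sigma,q(x))$ from $(\mathcal L,\mathrm{UCQ})$, these conditions are equivalent:*

1. *$Q$ has a rewriting in $(\mathcal L,\mathrm{IQ})$;*
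2. *$Q$ has a rewriting in $(\mathcal L,\mathrm{IQ})$ whose TBox is $\mathcal T$;*
3. *$Q\equiv Q^{\mathsf{con}}_{\mathsf{acyc}}$.*

*With $\mathcal L^u$ in place of $\mathcal L$ and $Q_{\mathsf{acyc}}$ in place of $Q^{\mathsf{con}}_{\mathsf{acyc}}$, they are equivalent for every OMQ from $(\mathcal L^u,\mathrm{UCQ})$.*

The difficult part is that Condition 1 implies $Q\equiv Q_{\mathsf{acyc}}$. We prove this for every $Q=(\mathcal T,\Sigma,q(x))$ from $(\mathcal{ALCHI}^u,\mathrm{UCQ})$, using the following construction.

Let $\mathcal I$ be a model of $\mathcal T$ and $a\in\Delta^{\mathcal I}$. An *edge* of $\mathcal I$ is a fact $r(d,e)$ with $(d,e)\in r^{\mathcal I}$. An *index* is a function from the edges of $\mathcal I$ to $\mathbb N$. For an edge $\alpha$, write $f\sim_\alpha g$ if the indices $f$ and $g$ differ at $\alpha$ and nowhere else.

Each index $f$ gives a copy $d_f=(d,f)$ of each element $d\neq a$. The element $a$ is not copied: $a_f=a$ for all $f$. A *link* is a fact
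$$s(d_f,e_g)\quad\text{where } \alpha=s(d,e)\text{ is an edge and } f\sim_\alpha g .$$
The *lift* $\widehat{\mathcal I}$ of $\mathcal I$ at $a$ has all the $d_f$ as its domain. With $\pi(d_f)=d$, it interprets concept and role names by
$$A^{\widehat{\mathcal I}}=\pi^{-1}(A^{\mathcal I}),\qquad r^{\widehat{\mathcal I}}=\{(v,w)\mid s(v,w)\text{ is a link for some role } s \text{ with }\mathcal T\models s\sqsubseteq r\}.$$
Since $\sim_\alpha$ is symmetric, it does not matter in which direction an edge is written, and the second equation also holds for inverse roles $r$.

For instance, let $\mathcal T=\emptyset$ and let $\mathcal I$ have the two edges $s(a,b)$ and $r(b,b)$. The lift replaces $b$ with infinite loop-free $r$-cliques of $s$-successors of $a$.

**Lemma 5.** *Let $\mathcal I$ be a model of $\mathcal T$ and $\widehat{\mathcal I}$ its lift at $a$.*

1. *$\widehat{\mathcal I}$ is a model of $\mathcal T$, and $\pi$ is a homomorphism from $\widehat{\mathcal I}$ to $\mathcal I$.*
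2. *If $\pi$ is injective on the range of some match of $q$ at $a$ in $\widehat{\mathcal I}$, then $\mathcal I\models q_{\mathsf{acyc}}(a)$.*
3. *Let $Q'=(\mathcal T',\Sigma,C(x))$ be from $(\mathcal{ALCHI}^u,\mathrm{IQ})$. If $\mathcal I$ is a model of a $\Sigma$-ABox $\mathcal A$ with $\mathcal A\models Q'(a)$, then $\widehat{\mathcal I}$ is a model of a $\Sigma$-ABox $\mathcal B$ with $\mathcal B\models Q'(a)$.*

Point 1 holds because $\pi$ is a bisimulation. Point 2 holds because a closed walk cannot change a coordinate exactly once. Point 3 is the pigeonhole count. The details are in Appendix B, and the main argument is now short.

**Proposition 6.** *If $Q$ from $(\mathcal{ALCHI}^u,\mathrm{UCQ})$ has a rewriting $Q'$ in $(\mathcal{ALCHI}^u,\mathrm{IQ})$, then $Q\equiv Q_{\mathsf{acyc}}$.*

*Proof.* In a model of $\mathcal T$, every match of $q_{\mathsf{acyc}}$ yields a match of $q$. Hence $Q_{\mathsf{acyc}}\subseteq Q$.

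If the converse fails, there is a *bad triple* $(\mathcal A,a,\mathcal I)$: a $\Sigma$-ABox $\mathcal A$ with $\mathcal A\models Q(a)$, and a model $\mathcal I$ of $\mathcal T$ and $\mathcal A$ with $\mathcal I\not\models q_{\mathsf{acyc}}(a)$. In such a triple, $q$ has a match at $a$ in $\mathcal I$. Call the least size of the range of such a match the *width* of the triple. Widths are bounded by the number of variables in $q$, so we can choose a bad triple of maximum width $w$.

Since $\mathcal A$ is consistent with $\mathcal T$, we have $\mathcal A\models Q'(a)$. Take $\mathcal B$ from Point 3 of Lemma 5. By Point 1, $\mathcal B$ is consistent with $\mathcal T$, and so $\mathcal B\models Q(a)$. Moreover $\widehat{\mathcal I}\not\models q_{\mathsf{acyc}}(a)$, because $\pi$ is a homomorphism that fixes $a$. Thus $(\mathcal B,a,\widehat{\mathcal I})$ is a bad triple too.

By maximality, $q$ has a match $h$ at $a$ in $\widehat{\mathcal I}$ whose range has at most $w$ elements. But $\pi\circ h$ is a match at $a$ in $\mathcal I$, so its range has at least $w$ elements. Hence $\pi$ is injective on the range of $h$. Point 2 gives $\mathcal I\models q_{\mathsf{acyc}}(a)$, a contradiction. ∎

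For the opposite direction we use the rewritings of Kikot and Zolin [2013], in the generality given to them by Feier *et al.*

**Lemma 7.** *Let $Q=(\mathcal T,\Sigma,q(x))$ be from $(\mathcal{ALCHI}^u,\mathrm{UCQ})$ with $q$ $x$-acyclic. Then $Q\equiv(\mathcal T,\Sigma,C(x))$ for an $\mathcal{ALCI}^u$-concept $C$. If $q$ is connected, $C$ can be chosen without $u$.*

Proposition 6 and Lemma 7 already give Theorem 4 when the universal role is available or $q$ is connected. Disconnected queries need one more step, which takes a disjoint union with the ABoxes from Definition 3.

### 3.2 The Degenerate Case

Theorem 3 of [Feier *et al.*, 2018] asserts the equivalence of Conditions 1 to 3 whenever $Q$ is *non-empty*, that is, has an answer on some $\Sigma$-ABox. The following OMQs from $(\mathcal{ALCI},\mathrm{UCQ})$ are non-empty and refute this.

**Example 8.** (1) *Condition 2 does not imply Condition 3.* Let $\mathcal T=\emptyset$, $\Sigma=\{A,B\}$ and
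$$q(x)=A(x)\vee\exists y\,(B(x)\wedge E(y)).$$
A $\Sigma$-ABox, viewed as an interpretation, leaves $E$ empty. So $Q\equiv(\emptyset,\Sigma,A(x))$. However, $B(x)$ is a CQ in $q^{\mathsf{con}}_{\mathsf{acyc}}$, and thus $Q$ and $Q^{\mathsf{con}}_{\mathsf{acyc}}$ differ on $\{B(a)\}$.

(2) *Condition 1 does not imply Condition 3, even for a CQ.* Let $\mathcal T=\{\top\sqsubseteq A\}$, $\Sigma=\{A,B\}$ and $q(x)=\exists y\,(A(x)\wedge B(y))$. All individuals are answers if the ABox mentions $B$, and none are otherwise. So $(\{B\sqsubseteq\bot\},\Sigma,\bot(x))$ is a rewriting. Yet $Q$ and $Q^{\mathsf{con}}_{\mathsf{acyc}}$ differ on $\{A(a)\}$.

(3) *Condition 1 does not imply Condition 2.* Let $\Sigma=\{r,B\}$,
$$\mathcal T=\{\top\sqsubseteq X\sqcup Y,\ \ X\sqsubseteq\forall r.X,\ \ X\sqcap B\sqsubseteq E\},\qquad q(x)=Y(x)\vee\exists y\,(X(x)\wedge E(y)).$$
Then $(\{\exists r.B\sqsubseteq B\},\Sigma,B(x))$ is a rewriting, but no rewriting in $(\mathcal{ALCI},\mathrm{IQ})$ has the TBox $\mathcal T$. Both claims are verified in Appendix B.

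The gap in the published proof is in Point (b) of "$1\Rightarrow3$", where an ABox that witnesses non-emptiness is added to the data. This ABox may satisfy the wrong disjunct, as in (1), or be inconsistent with the TBox of the rewriting, as in (2). Definition 3 excludes both possibilities.

To cover all OMQs, we replace connectedness with a closure property, much as Feier *et al.* do when they compare the logic MMSNP with CSPs. Call $Q$ *union-stable* if the following holds: whenever $\mathcal A_1,\dots,\mathcal A_n$ are $\Sigma$-ABoxes with pairwise disjoint sets of individuals and each $a_i$ is a non-answer on $\mathcal A_i$, all $a_i$ are non-answers on $\mathcal A_1\cup\dots\cup\mathcal A_n$.

**Theorem 9.** *Let $\mathcal L\in\{\mathcal{ALCI},\mathcal{ALCHI}\}$. An OMQ $Q$ from $(\mathcal L,\mathrm{UCQ})$ is IQ-rewritable iff $Q\equiv Q_{\mathsf{acyc}}$ and $Q$ is union-stable.*

The proof of Theorem 4 does not depend on this result.

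## 4 Conclusion

That an IQ-rewritable OMQ from $(\mathcal{ALCHI}^u,\mathrm{UCQ})$ is equivalent to its acyclic approximation follows from one lift and the pigeonhole principle. We leave open which degenerate OMQs can be rewritten without the universal role and without changing the TBox. We have also not examined how Example 8 affects the other results of [Feier *et al.*, 2018] on disconnected queries.

## References

[Alon *et al.*, 2016] N. Alon, A. Kostochka, B. Reiniger, D. B. West, and X. Zhu. Coloring, sparseness and girth. *Israel J. Math.*, 214:315–331, 2016.

[Baader *et al.*, 2017] F. Baader, I. Horrocks, C. Lutz, and U. Sattler. *An Introduction to Description Logic*. Cambridge University Press, 2017.

[Bienvenu *et al.*, 2014] M. Bienvenu, B. ten Cate, C. Lutz, and F. Wolter. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. *ACM Trans. Database Syst.*, 39(4), 2014.

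[Blackburn *et al.*, 2001] P. Blackburn, M. de Rijke, and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

[Feder and Vardi, 1998] T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. *SIAM J. Comput.*, 28(1):57–104, 1998.

[Feier *et al.*, 2018] C. Feier, C. Lutz, and F. Wolter. From conjunctive queries to instance queries in ontology-mediated querying. In *Proc. of IJCAI*, 2018. We refer to the version with appendix, arXiv:2010.11848, 2020.

[Kikot, 2014] S. Kikot. A dichotomy for some elementarily generated modal logics. arXiv:1406.5700, 2014.

[Kikot and Zolin, 2013] S. Kikot and E. Zolin. Modal definability of first-order formulas with free variables and query answering. *J. Applied Logic*, 11(2):190–216, 2013.

[Kun, 2013] G. Kun. Constraints, MMSNP and expander relational structures. *Combinatorica*, 33, 2013. arXiv:0706.1701.

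[Nešetřil and Rödl, 1979] J. Nešetřil and V. Rödl. A short proof of the existence of highly chromatic hypergraphs without short cycles. *J. Combin. Theory Ser. B*, 27:225–227, 1979.

[Otto, 2002] M. Otto. Modal and guarded characterisation theorems over finite transition systems. In *Proc. of LICS*, 2002.

[Zolin, 2007] E. Zolin. Modal logic applied to query answering and the case for variable modalities. In *Proc. of DL*, 2007.

## A Some Technical Preliminaries

Both lemmas in this section are standard. Let $\Gamma$ be a set of $\mathcal{ALCI}^u$-concepts closed under subconcepts. For elements $d,e$ of an interpretation, write $d\approx e$ if they satisfy the same concepts from $\Gamma$.

**Lemma 10.** *Let $\pi:\Delta^{\mathcal J}\to\Delta^{\mathcal I}$ be a surjection such that, for all concept names $A$ and roles $r$:*

- *(i) $A^{\mathcal J}=\pi^{-1}(A^{\mathcal I})$;*
- *(ii) if $(v,w)\in r^{\mathcal J}$, then some $(d,e)\in r^{\mathcal I}$ has $d\approx\pi(v)$ and $e\approx\pi(w)$;*
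- *(iii) if $(\pi(v),e)\in r^{\mathcal I}$, then $(v,w)\in r^{\mathcal J}$ for some $w\in\pi^{-1}(e)$.*

*Then $D^{\mathcal J}=\pi^{-1}(D^{\mathcal I})$ for all $D\in\Gamma$.*

*Proof.* We use induction on concepts. Concept names are covered by (i), Boolean operations commute with preimages, and the case $\exists u.D$ follows from surjectivity. If $v\in(\exists r.D)^{\mathcal J}$, then (ii) and the induction hypothesis give $(d,e)\in r^{\mathcal I}$ with $d\approx\pi(v)$ and $e\in D^{\mathcal I}$. So $d$ satisfies $\exists r.D$, and hence so does $\pi(v)$. The converse follows from (iii) and the induction hypothesis. ∎

For $Q'=(\mathcal T',\Sigma,C(x))$ from $(\mathcal{ALCHI}^u,\mathrm{IQ})$, let $\Gamma_{Q'}$ consist of the subconcepts of $\mathcal T'$ and $C$ and the concept names in $\Sigma$.

**Lemma 11.** *Let $\Gamma=\Gamma_{Q'}$, let $\mathcal M$ be a model of $\mathcal T'$, and let $\mathcal A$ be a $\Sigma$-ABox. Suppose that $\mu:\mathsf{ind}(\mathcal A)\to\Delta^{\mathcal M}$ satisfies:*

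- *if $A(b)\in\mathcal A$, then $\mu(b)\in A^{\mathcal M}$;*
- *if $r(b,c)\in\mathcal A$, then some $(d,e)\in r^{\mathcal M}$ has $d\approx\mu(b)$ and $e\approx\mu(c)$.*

*If $\mu(a)\notin C^{\mathcal M}$, then $\mathcal A\not\models Q'(a)$.*

*Proof.* Let the domain of $\mathcal J$ be the disjoint union of $\mathsf{ind}(\mathcal A)$ and $\Delta^{\mathcal M}$. Let $\pi$ be $\mu$ on the first part and the identity on the second. With $\mathcal I=\mathcal M$, interpret concept names by (i), and let $r^{\mathcal J}$ contain all pairs permitted by (ii).

This description of $r^{\mathcal J}$ is invariant under inverting $r$ and monotone in $r^{\mathcal M}$, so $\mathcal J$ satisfies the role inclusions of $\mathcal T'$. It satisfies $\mathcal A$ by the assumptions on $\mu$. Condition (iii) holds with $w=e$. By Lemma 10, $\mathcal J$ satisfies the concept inclusions of $\mathcal T'$ and $a\notin C^{\mathcal J}$. ∎

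## B Proofs for Section 3

**Proof of Lemma 5.** *Point 1.* Links project to edges and $\mathcal I$ is a model of $\mathcal T$, so $\pi$ is a homomorphism. It is surjective and satisfies (i) and (ii) of Lemma 10, with $\Gamma$ the set of all concepts. For (iii), take $v=d_f$ and an edge $\alpha=r(d,e)$, and change $f$ at $\alpha$ to obtain $g$. Then $r(d_f,e_g)$ is a link. By Lemma 10, $\widehat{\mathcal I}$ satisfies the concept inclusions of $\mathcal T$. It satisfies the role inclusions because entailment between roles is transitive.

*Point 2.* Let $h$ be such a match, of the CQ $p$. Identify the variables of $p$ that have the same image. Then replace each atom $r(y,z)$ with an atom $s(y,z)$ such that $\mathcal T\models s\sqsubseteq r$ and $s(h(y),h(z))$ is a link. Call the result $p'$. The map $\pi\circ h$ is an injective match of $p'$ at $a$ in $\mathcal I$, so it suffices to show that $p'$ is $x$-acyclic.

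Suppose that $r_0(y_0,y_1),\dots,r_{n-1}(y_{n-1},y_n)$ is a cycle in $p'$ that avoids $x$. Only $x$ is mapped to $a$, so $h(y_i)=(d_i,f_i)$ for unique $d_i$ and $f_i$. Since the atoms are mapped to links, $f_i\sim_{\alpha_i}f_{i+1}$ for $\alpha_i=r_i(d_i,d_{i+1})$. The atoms are distinct and $\pi\circ h$ is injective, so the edges $\alpha_i$ are distinct. Therefore
$$f_0(\alpha_0)\ne f_1(\alpha_0)=\dots=f_n(\alpha_0),$$
which contradicts $y_n=y_0$.

*Point 3.* Let $\Gamma=\Gamma_{Q'}$. Let $R$ be the set of role assertions in $\mathcal A$, all of which are edges of $\mathcal I$. Put
$$m=|R|,\qquad k=2^{|\Gamma|\cdot|\mathsf{ind}(\mathcal A)|},\qquad N=km+2 .$$
Let $G$ be the grid of the $N^m$ indices that take values in $\{0,\dots,N-1\}$ on $R$ and are $0$ elsewhere. Define
$$\mathcal B=\{A(b_f)\mid A(b)\in\mathcal A,\ f\in G\}\ \cup\ \{r(b_f,c_g)\mid \alpha=r(b,c)\in R,\ f,g\in G,\ f\sim_\alpha g\}.$$
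This is a finite $\Sigma$-ABox, and $\widehat{\mathcal I}$ is a model of it. Since $N\ge2$, every $b_f$ with $b\in\mathsf{ind}(\mathcal A)$ and $f\in G$ occurs in it.

Suppose that $\mathcal M$ is a model of $\mathcal T'$ and $\mathcal B$ with $a\notin C^{\mathcal M}$. Give $f,g\in G$ the same color iff $b_f\approx b_g$ in $\mathcal M$ for all $b\in\mathsf{ind}(\mathcal A)$. This uses at most $k$ colors.

For $\alpha\in R$, call $f$ *$\alpha$-lonely* if no $g\in G$ with $f\sim_\alpha g$ has the color of $f$. The grid splits into $N^{m-1}$ lines in direction $\alpha$, and each line contains at most one $\alpha$-lonely point of each color. So at most $mkN^{m-1}<N^m$ points are lonely in some direction. Fix an $f\in G$ that is lonely in no direction, and put $\mu(b)=b_f$.

If $A(b)\in\mathcal A$, then $b_f\in A^{\mathcal M}$. If $\alpha=r(b,c)\in\mathcal A$, choose $g\in G$ of the same color as $f$ with $f\sim_\alpha g$. Then $(b_f,c_g)\in r^{\mathcal M}$ and $c_g\approx c_f$. Finally, $\mu(a)=a\notin C^{\mathcal M}$. Lemma 11 yields $\mathcal A\not\models Q'(a)$, a contradiction. ∎

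**Proof of Lemma 7.** Let $P$ be a concept name that does not occur in $\mathcal T$, $\Sigma$ or $q$, and let $p$ be a CQ in $q$. Deleting $x$ from $p$ leaves a forest without loops or parallel atoms.

In each tree choose a root $z$, if possible one that occurs in an atom $r(x,z)$, and put $r_z=r$ for one such atom. If the tree has no such variable, choose any root $z$ and put $r_z=u$. Regard the roots as the children of $x$. For every other variable $z\neq x$, let $r_z(y,z)$ be the unique atom that joins it to its parent $y$. From the leaves up to and including $x$, define
$$C_y=\mathop{\sqcap}_{A(y)\in p}A\ \ \sqcap\ \mathop{\sqcap}_{r(y,x)\in p}\exists r.P\ \ \sqcap\ \mathop{\sqcap}_{z\text{ child of }y}\exists r_z.C_z ,$$
where $r$ ranges over all roles. Let $C_p=C_x$.

Unfolding the definition, $a\in C_p^{\mathcal I}$ iff there is an assignment $h$ with $h(x)=a$ that

- satisfies the concept atoms and the atoms $r_z(y,z)$, and
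- gives $h(y)$ an $r$-successor in $P^{\mathcal I}$ for each atom $r(y,x)$.

Every atom of $p$ is of one of these kinds. Thus $\mathcal I\models p(a)$ implies $a\in C_p^{\mathcal I}$ when $a\in P^{\mathcal I}$, and the converse holds when $P^{\mathcal I}=\{a\}$.

Let $C=P\to\bigsqcup_{p}C_p$, with $p$ ranging over the CQs in $q$. Then $\mathcal I\models q(a)$ always implies $a\in C^{\mathcal I}$. Conversely, a countermodel for $q(a)$ becomes one for $C(a)$ when $P$ is reinterpreted as $\{a\}$. If $q$ is connected, $u$ is never used. ∎

**Lemma 12.** *For $\mathcal L\in\{\mathcal{ALCI},\mathcal{ALCHI}\}$, every IQ-rewritable OMQ $Q=(\mathcal T,\Sigma,q(x))$ from $(\mathcal L,\mathrm{UCQ})$ is union-stable.*

*Proof.* Let $Q'$ be a rewriting in $(\mathcal L,\mathrm{IQ})$, and let $\mathcal A_i$ and $a_i$ be as in the definition of union-stability. Each $\mathcal A_i$ has a non-answer and so is consistent with $\mathcal T$. Hence $\mathcal A_i\not\models Q'(a_i)$.

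Without $u$, concepts are evaluated componentwise in a disjoint union of interpretations, and a disjoint union of models of a TBox is again a model. So $\bigcup_i\mathcal A_i$ is consistent with $\mathcal T$, and on it every $a_i$ is a non-answer to $Q'$, hence to $Q$. ∎

**Proof of Theorem 4.** In both versions, "$2\Rightarrow1$" is immediate and "$3\Rightarrow2$" is Lemma 7. Assume Condition 1. Proposition 6 gives $Q\equiv Q_{\mathsf{acyc}}$. This is Condition 3 for $\mathcal L^u$. It is also Condition 3 for connected $q$, since $q_{\mathsf{acyc}}$ is then connected.

In the remaining case, we first show $Q^{\mathsf{con}}\subseteq Q$. Let $a$ be a non-answer to $Q$ on $\mathcal A$. For each disconnected CQ $p$ in $q$, take an ABox $\mathcal A_p$ as in Definition 3, renamed so that all ABoxes involved have disjoint individuals. By Lemma 12, there is a model $\mathcal I$ of $\mathcal T$, $\mathcal A$ and all $\mathcal A_p$ with $\mathcal I\not\models q(a)$. Each disconnected $p$ has a match somewhere in $\mathcal I$, so any match of $p^{\mathsf{con}}$ at $a$ would extend to a match of $p$ at $a$. Hence $\mathcal I\not\models q^{\mathsf{con}}(a)$, and $a$ is a non-answer to $Q^{\mathsf{con}}$ on $\mathcal A$.

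Next, let $p'$ in $q_{\mathsf{acyc}}$ arise from $p$ in $q$. The identification of variables sends the component of $x$ in $p$ into the component of $x$ in $p'$. In a model of $\mathcal T$, a match of $p'^{\,\mathsf{con}}$ therefore yields a match of $p^{\mathsf{con}}$. Since dropping atoms can only add answers,
$$Q\equiv Q_{\mathsf{acyc}}\subseteq Q^{\mathsf{con}}_{\mathsf{acyc}}\subseteq Q^{\mathsf{con}}\subseteq Q .\qquad∎$$

**Details for Example 8(3).** We claim that $\mathcal A\models Q(a)$ iff a directed $r$-path in $\mathcal A$, possibly of length $0$, leads from $a$ to some $b$ with $B(b)\in\mathcal A$. Given such a path, every model satisfies $Y(a)$, or else $X(a)$ and $E(b)$. Without one, we get a countermodel from $\mathcal A$ by letting $X$ be the individuals reachable from $a$, $Y$ the others, and $E$ empty. This proves the claim, and with it the correctness of the stated rewriting.

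Suppose that $(\mathcal T,\Sigma,C(x))$ is a rewriting with $C$ an $\mathcal{ALCI}$-concept. Let $n$ exceed the quantifier depth of $C$ and let $\mathcal A=\{r(a_i,a_{i+1})\mid 0\le i<n\}$. By the claim, there is a model $\mathcal I$ of $\mathcal T$ and $\mathcal A$ with $a_0\notin C^{\mathcal I}$.

Define $\mathcal J$ on $\Delta^{\mathcal I}\times\mathbb Z$. It inherits concept names from the first component, and each role name $t$ relates $(d,i)$ to $(e,i+1)$ for all $(d,e)\in t^{\mathcal I}$ and $i\in\mathbb Z$. By Lemma 10, $\mathcal J$ is a model of $\mathcal T$ and $(a_0,0)\notin C^{\mathcal J}$.

Add $(a_n,n)$ to $B^{\mathcal J}$ and $E^{\mathcal J}$. The result is still a model of $\mathcal T$. It still falsifies $C$ at $(a_0,0)$, because the changed element is at distance $n$. After renaming each $(a_i,i)$ to $a_i$, it is a countermodel for $C(a_0)$ on $\mathcal A\cup\{B(a_n)\}$. This contradicts the claim. ∎

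**Proof of Theorem 9.** Necessity is Proposition 6 and Lemma 12. For sufficiency we use the correspondence between IQs and CSPs due to Bienvenu *et al.* [2014], and prove the part that we need.

By Lemma 7, $Q=(\mathcal T,\Sigma,q(x))$ is equivalent to some $Q'=(\mathcal T,\Sigma,C(x))$ with $C$ an $\mathcal{ALCI}^u$-concept. Let $\Gamma=\Gamma_{Q'}$. Lemma 11 has two consequences.

(a) If $h:\mathcal A\to\mathcal B$ is a homomorphism of $\Sigma$-ABoxes and $h(a)$ is a non-answer on $\mathcal B$, then $a$ is a non-answer on $\mathcal A$. To see this, let $\mathcal M$ be a countermodel for $C(h(a))$ on $\mathcal B$, and let $\mu=h$.

(b) If $a$ is a non-answer on $\mathcal A$, then some homomorphism sends it to a non-answer on an ABox with at most $2^{|\Gamma|}$ individuals. To see this, let $\mathcal M$ be a countermodel for $C(a)$ on $\mathcal A$. Replace each individual with a fixed representative of its $\approx$-class in $\mathsf{ind}(\mathcal A)$. Apply Lemma 11 to the resulting ABox, with $\mu$ the inclusion map.

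Up to isomorphism, there are finitely many pairs $(\mathcal A_i,a_i)$ in which $\mathcal A_i$ is a $\Sigma$-ABox with at most $2^{|\Gamma|}$ individuals and $a_i$ is a non-answer on it. Let $\mathcal D$ be the disjoint union of the $\mathcal A_i$. By union-stability, every $a_i$ is a non-answer on $\mathcal D$. By (a) and (b),

$(*)$ $a$ is a non-answer to $Q$ on $\mathcal A$ iff some homomorphism $\mathcal A\to\mathcal D$ sends $a$ to one of the $a_i$.

Take fresh concept names $X_d$ for $d\in\mathsf{ind}(\mathcal D)$. Let $\mathcal T''$ consist of $\top\sqsubseteq\bigsqcup_d X_d$ and, for $A,r\in\Sigma$ and $d,e\in\mathsf{ind}(\mathcal D)$, the inclusions
$$X_d\sqcap A\sqsubseteq\bot\ \text{ if } A(d)\notin\mathcal D,\qquad X_d\sqcap\exists r.X_e\sqsubseteq\bot\ \text{ if } r(d,e)\notin\mathcal D .$$
Let $Q''=(\mathcal T'',\Sigma,(\neg\bigsqcup_i X_{a_i})(x))$, where an empty disjunction is $\bot$.

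A homomorphism $h$ as in $(*)$ turns $\mathcal A$ into a countermodel for $Q''$ at $a$, by interpreting $X_d$ as $h^{-1}(d)$. Conversely, given such a countermodel, send each individual $b$ to some $d$ such that $b$ satisfies $X_d$, choosing one of the $a_i$ for $b=a$. The inclusions make this a homomorphism as in $(*)$. Hence $Q\equiv Q''$, and $Q''$ belongs to $(\mathcal L,\mathrm{IQ})$. ∎
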